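# Multi-Rate Planning and Control of Underactuated Mechanical Systems with a Hanging Equilibrium: Bézier Echoes and the Longest Planning Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a low-level controller tracks only the actuated coordinates of a robot, the zero dynamics are left to the planner. If they are unstable, linear theory limits the planning period to $O(\log(1/\bar w))$ under disturbances of size $\bar w$. We show that this limit does not apply to analytic, frictionless mechanical systems that have a hanging equilibrium with controllable linearization. The instability of any motion that begins and ends at this equilibrium cancels exactly, to first order, if the motion is repeated with a small Bézier maneuver inserted halfway. Such a motion, if it meets the state and input constraints with a margin, can be executed safely forever with planning period $\bar w^{-\alpha}$, for any $\alpha<1$, provided $\bar w$ is exponentially small in its duration. The exponent is sharp, as no planner with period above a constant times $1/\bar w$ is safe. With light friction, and either one unactuated joint or a Lie rank condition, no replanning is needed for small $\bar w$.

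## I. Introduction

A layered controller divides its work between a slow planner and a fast tracking controller, and a basic design question is how slow the planner may be. For a fully actuated system the tracking controller can hold the whole state near a plan indefinitely. For an underactuated system an output tracking controller holds only part of it. The remainder evolves without correction until the planner next runs.

Csomay-Shanklin, Taylor, Rosolia and Ames [1] used Bézier curves to join Model Predictive Control to a Control Lyapunov Function (CLF) controller, with guarantees on state and input constraints. Their plants are feedback linearizable, and they close by proposing that unstable zero dynamics be treated jointly by planning and low-level control. The later certificates of [2] assume a fully actuated planning model together with a tracking certificate. Zero dynamics policies [3] stabilize underactuated systems locally, but feed the unactuated state back continuously.

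There is an apparent obstacle to a slow planner. Near an equilibrium with an unstable zero $\lambda$, a disturbance of size $\bar w$ grows like $\bar we^{\lambda t}$, so the planner must act within about $\lambda^{-1}\log(1/\bar w)$. Related data rate bounds hold on hyperbolic control sets [4]. The known ways around this obstacle are special. Vibrational control uses large, fast inputs to stabilize certain configurations [5]. Open-loop stable gaits have been found numerically for particular models [6]. A scalar oscillator whose stiffness is the input can be stabilized while its stiffness is negative most of the time [7].

In this work we remove the obstacle for analytic mechanical systems with a linearly controllable hanging equilibrium. We consider motions that begin and end at this equilibrium, such as swinging up, balancing and swinging down. In the absence of friction we prove the following, for any number of unactuated joints and with no genericity assumption.

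- A Bézier maneuver of arbitrarily small amplitude, inserted between repetitions of the motion, makes the total sensitivity of the zero dynamics a rotation (Theorem 1).
- If the motion meets the constraints with a margin and $\bar w$ is exponentially small in its duration, it can be executed safely with planning period $\bar w^{-\alpha}$, for any $\alpha<1$ (Theorem 2).
- No planner with period above a constant times $1/\bar w$ is safe (Theorem 3).

With light friction the planner can be switched off, if there is one unactuated joint or a rank condition holds (Theorem 4).

Several ideas are borrowed. Undoing a dispersion by an intermediate pulse is Hahn's spin echo [8]. Products $PRP$, in which $R$ exchanges expanding and contracting directions, are central to the work of Bochi and Morris [9]. Recurrence of a positive definite Hamiltonian was used for controllability of coupled oscillators in [10], and our nonlinear estimate is a uniform version of Moser's formal stability argument [11]. The main new point is that a hanging equilibrium forces the required pulse to be available, however the actuators are coupled to the other joints.

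Section II describes the system and the low-level controller. Section III constructs the echo, and Section IV controls the nonlinear terms. Section V assembles the architecture and proves its limits, and Section VI treats the cart-pole. All proofs are in the appendix.

## II. Low-Level Controller & Zero Dynamics

In this section we fix the class of systems and the division of work between the two layers.

Let $q=(y,\theta)\in\mathbb R^\ell\times\mathbb R^m$ and consider the Lagrangian $L=\frac12\dot q^\top D(q)\dot q-V(q)$, where $D\succ0$ and $V$ are real analytic. The input $u\in\mathbb R^\ell$ is a force on $y$, and $\theta$ is unactuated. Define
$$\eta=(y,\dot y),\qquad p=\partial L/\partial\dot\theta,\qquad z=(\theta,p),\qquad H(\eta,z)=p^\top\dot\theta-L .$$
With state $x=(\eta,z)\in\mathbb R^n$ and a piecewise continuous disturbance $w=(w_\eta,w_z)$, the dynamics are
$$\dot\eta=F\eta+E\,(f(x)+g(x)u)+w_\eta,\qquad \dot z=J\nabla_zH(\eta,z)+w_z. \tag{1}$$
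Here $(F,E)$ is a double integrator, $g$ is invertible [12], and $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. We assume $\|w(t)\|\le\bar w$. The following assumptions hold throughout.

**Assumption 1.** The origin is a *hanging equilibrium*: $\nabla V(0)=0$ and $\partial_\theta^2V(0)\succ0$. The linearization of (1) at the origin is controllable.

**Assumption 2.** The constraint sets $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^\ell$ are compact and contain the origin in their interiors.

Assumption 1 gives $S=\partial_z^2H(0)\succ0$, and we write $A=JS$. Nothing is assumed about stability elsewhere.

Given a $C^1$, piecewise $C^2$ reference $y_d$, let $e=\eta-(y_d,\dot y_d)$. The low-level controller is
$$u=g(x)^{-1}\big(-f(x)+\ddot y_d+\kappa(e)\big), \tag{2}$$
where $\kappa$ is Lipschitz, $\kappa(0)=0$, and a quadratic CLF decays exponentially along $\dot e=Fe+E\kappa(e)$. The feedback linearizing controller of [1] has this form. If $e$ is initially zero, the usual input-to-state estimate gives
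$$\|e(t)\|\le C\bar w . \tag{3}$$
The controller (2) uses $z$ only to cancel its effect on $y$. Thus, for a given reference, $\eta$ does not depend on $z$.

**Definition 1** (*Planner*). A *planner with period* $T\in(0,\infty]$ reads the state at the times $0,T,2T,\dots$ and selects the reference for the next period as an arbitrary function of its readings. It is *safe* if, from $x(0)=0$ and for every disturbance bounded by $\bar w$, we have $(x(t),u(t))\in\mathcal X\times\mathcal U$ for all $t\ge0$.

## III. Bézier Loops & Echoes

In this section we show how the sensitivity of the zero dynamics along a motion can be cancelled.

**Definition 2** (*Loop*). A *loop* $\gamma$ is a disturbance-free trajectory $(x,u)$ of (1) on some interval $[0,\tau]$, with $u$ piecewise continuous and $x(0)=x(\tau)=0$. Its *margin* is its distance from the complement of $\mathcal X\times\mathcal U$, and it is *strict* if the margin is positive. It is a *Bézier loop* if $y$ consists of finitely many Bézier curves.

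We write $\gamma_1\gamma_2$ for $\gamma_1$ followed by $\gamma_2$, and $o_t$ for resting at the origin for time $t$. Little is lost by restricting to Bézier loops.

**Lemma 1.**

*(i) For each $t_1>0$ there is a Bézier curve $b_x$ on $[0,t_1]$ that steers the undisturbed system from $x$ to the origin, for all $x$ near the origin. Its order is fixed, its control points are smooth in $x$, and $b_0=0$.*

*(ii) For every loop $\gamma$, the loop $\gamma o_1$ is a uniform limit, in state and input, of Bézier loops.*

Along a loop, a small error in $z$ is propagated by
$$\dot\Phi=J\,\partial_z^2H(x(t))\,\Phi,\qquad\Phi(0)=I. \tag{4}$$
We call $M(\gamma)=\Phi(\tau)$ the *sensitivity* of $\gamma$. It lies in the symplectic group $\mathrm{Sp}=\mathrm{Sp}(2m,\mathbb R)$, and
$$M(\gamma_1\gamma_2)=M(\gamma_2)M(\gamma_1),\qquad M(o_t)=e^{tA}.$$
Its norm may be exponentially large in $\tau$. We identify $\mathbb R^{2m}$ with $\mathbb C^m$ so that $J$ is multiplication by $i$. The orthogonal elements of $\mathrm{Sp}$ then form the unitary group $\mathrm U(m)$.

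**Theorem 1** (*Echo*). *There are an integer $\nu\ge1$ and linear symplectic coordinates for $z$, in which $A=i\,\mathrm{diag}(\omega_1,\dots,\omega_m)$ with all $\omega_j>0$, with the following property. For every neighborhood $\mathcal N$ of $(x,u)=(0,0)$ there is a $\tau_0$ such that, for every loop $\gamma$, some Bézier loop $\mu$ in $\mathcal N$ of duration at most $\tau_0$ satisfies*
$$M(\gamma^\nu\mu\,\gamma^\nu)\in\mathrm U(m). \tag{5}$$

The second half of this plan contracts exactly the errors that the first half expanded. The bounds on the amplitude and duration of $\mu$ do not depend on $\gamma$, so the echo needs no reserve of input authority.

The proof uses the following object. Regard (1), with $w=0$ and input $v=\ddot y$, together with (4) as a control system on $\mathbb R^n\times\mathrm{Sp}$. Let $\mathcal L$ be the Lie algebra generated by its vector fields, and define
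$$\mathfrak h=\{Y\in\mathfrak{sp} : (0,Y)\in\mathcal L(0,I)\}. \tag{6}$$
These are the directions in which small loops can change the sensitivity. Theorem 1 does not require $\mathfrak h=\mathfrak{sp}$.

*Remark 1.* The hanging equilibrium cannot be dropped. For a linear inverted pendulum every loop has the hyperbolic sensitivity $e^{\tau A}$, and the logarithmic limit on the planning period is real.

## IV. Nonlinear Error Growth

A unitary sensitivity controls errors only to first order, and resonant nonlinear terms could still accumulate over many repetitions. In this section we show that a short rest makes every resonance harmless.

**Lemma 2.** *For each integer $s\ge2$ there are $r,C>0$ such that every $R\in\mathrm U(m)$ admits a time $t\in[0,1]$ with the following property. Let $P$ be a smooth symplectic map defined on the unit ball, with $P(0)=0$, $DP(0)=e^{tA}R$, and derivatives of orders $2,\dots,s$ bounded by $1$. Then there is a $C$-Lipschitz function $W$ on the ball of radius $2r$, with $W(0)=0$ and $W(\zeta)\ge\|\zeta\|/C$, such that*
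$$W(P(\zeta))\le W(\zeta)+C\|\zeta\|^s\qquad\text{for }\|\zeta\|\le r. \tag{7}$$

No nonresonance condition on the frequencies $\omega_j$ is needed. Resting turns all the multipliers in the same direction, so the resonances that persist conserve a positive definite quadratic form.

## V. Multi-Rate Control Architecture

We now combine these constructions into a planner and compare it with all other planners.

### A. The Echo Planner

Fix $\alpha\in(0,1)$, let $s=\lceil 2/(1-\alpha)\rceil$, and let $\mathcal N$ be a compact neighborhood of the origin in the interior of $\mathcal X\times\mathcal U$.

**Algorithm 1** (for a strict Bézier loop $\gamma$ and a period $T$).

1. Offline, choose $\mu$ by Theorem 1, and choose $t$ by Lemma 2 with $R=M(\gamma^\nu\mu\gamma^\nu)$. Let $\gamma_*=\gamma^\nu\mu\gamma^\nu o_t$, with duration $\tau_*$.
2. At each planning time, read $x$ and compute the curve $b_x$ of Lemma 1 with $t_1=1$.
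3. Send to (2) the reference consisting of $b_x$, then $\lfloor (T-1)/\tau_*\rfloor$ copies of $\gamma_*$, then rest until the period ends.

The only online computation is the solution of $n$ equations for the control points of $b_x$. We call the $T$-periodic trajectory produced with $w=0$ the *schedule*.

**Theorem 2.** *For every $\alpha\in(0,1)$ and $\sigma>0$ there are $C_1,C_2>0$ such that the following holds. Let $\gamma$ be a Bézier loop with margin at least $\sigma$ and duration $\tau\ge1$, and suppose that*
$$\bar w\le e^{-C_2\tau},\qquad C_2\tau\le T\le\bar w^{-\alpha}. \tag{8}$$
*Then Algorithm 1 is safe, and the state and input stay within*
$$e^{C_1\tau}\,\bar w\,T\ \le\ \bar w^{(1-\alpha)/2} \tag{9}$$
*of the schedule. The schedule consists of copies of $\gamma$, except for a fraction at most $C_2(1/\tau+\tau/T)$ of the time.*

For a fixed motion, the tube around the plan therefore grows only linearly with the planning period, however unstable the zero dynamics are along that motion.

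### B. Limits on All Planners

Let $r_{\mathcal X}$ be the radius of the ball in $\mathbb R^{2m}$ whose volume is $\sup_\eta\mathrm{vol}\{z:(\eta,z)\in\mathcal X\}$.

**Theorem 3.** *Every safe planner satisfies $T\le r_{\mathcal X}/\bar w$. Moreover, the possible values of $z(T)$ under a safe planner do not fit in any ball of radius less than $\bar wT$.*

Hence the longest useful planning period is $\bar w^{-1+o(1)}$, and for a fixed motion the tube (9) is optimal up to a constant factor. The next result describes what so slow a planner gives up.

**Corollary 1.** *Let $T=\bar w^{-\alpha}$ with $\alpha\in(0,1)$.*

*(i) Let $\gamma$ be a strict loop, $h(x,u)$ a continuous stage cost, and $\beta>0$. For all small $\bar w$ there is a safe planner under which, for every disturbance, the long-run averages of $h$ are within $\beta$ of its average on $\gamma$.*

*(ii) Let $x^\sharp$ be an equilibrium that lies on a strict loop, with equilibrium input in the interior of $\mathcal U$. Suppose $J\partial_z^2H(x^\sharp)$ has an eigenvalue with positive real part, and let $\mathcal B$ be a sufficiently small ball around $x^\sharp$. The infimum, over safe planners, of the worst-case long-run fraction of time spent outside $\mathcal B$ is $\Theta(1/\log(1/\bar w))$ as $\bar w\to0$.*

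Part (ii) shows that the exponential relation between $\bar w$ and $\tau$ in (8) cannot be avoided. Any slow planner must interrupt balancing about as often as Algorithm 1 does.

### C. Light Friction

Suppose now that $f$ is replaced by $f+\varepsilon f_1$ in (1) and (2), and that
$$\dot z=J\nabla_zH+\varepsilon\,d(x)+w_z,\qquad \operatorname{div}_zd<0\ \text{ on }\mathcal X, \tag{10}$$
with $f_1$ and $d$ smooth. Viscous joint friction $-\varepsilon\Gamma\dot\theta$ with $\Gamma\succ0$ has this form, since $\operatorname{div}_zd=-\operatorname{tr}(\Gamma D_{\theta\theta}^{-1})$. Loops and $\mathfrak h$ still refer to $\varepsilon=0$.

**Theorem 4.** *Suppose that $m=1$ or $\mathfrak h=\mathfrak{sp}$. Let $\gamma$ be a strict Bézier loop and $\beta>0$. There is a strict Bézier loop $\gamma_\star$, consisting of copies of $\gamma$ except for a fraction at most $\beta$ of its duration, with the following property. For all small $\varepsilon>0$, tracking the periodic repetition of $\gamma_\star$ with (2) produces an exponentially stable periodic orbit within $O(\varepsilon)$ of $\gamma_\star$. For $\bar w$ small, depending on $\varepsilon$, a safe planner with $T=\infty$ keeps the state near this orbit.*

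## VI. Example

Consider the cart-pole, with $\theta$ measured from the hanging position and $m_c>1$:
$$L=\tfrac12m_c\dot y^2+\dot y\dot\theta\cos\theta+\tfrac12\dot\theta^2+\cos\theta .$$
Its linearization is $\ddot y=v$, $\ddot\theta=-\theta-v$, so Assumption 1 holds with $A=J$. At the upright position the zeros are $\pm1$. Suppose the constraints leave room for a strict loop that swings up, balances and swings down.

Here the echo is explicit. Write the sensitivity of the loop in polar form as $M=e^{\varphi J}e^{Y}$, with $Y$ symmetric and traceless. Resting for a time $t\equiv\pi/2-\varphi\pmod\pi$ gives
$$Me^{tJ}M=\pm e^{\varphi J}e^YJe^Y=\pm e^{\varphi J}J,$$
which is a rotation. The maneuver is a pause of less than half a swing. By Corollary 1, a planner with period $\bar w^{-\alpha}$ keeps the pole near upright for all but a fraction $O(1/\log(1/\bar w))$ of the time. By Theorem 4, any prescribed fraction below one is achieved by a fixed periodic motion of the cart, if the pivot has sufficiently light friction and $\bar w$ is small.

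## VII. Conclusion and Future Work

We have shown that unstable zero dynamics do not force fast planning in analytic mechanical systems with a linearly controllable hanging equilibrium. Without friction, motions that return to this equilibrium can be sustained with planning period $\bar w^{-1+o(1)}$, and this exponent is optimal. Three questions remain. We have not closed the gap between $\bar w^{-1+o(1)}$ and $1/\bar w$. We do not know whether the rank condition in Theorem 4 is needed. Finally, an application to legged robots would require echoes for systems with impacts.

## Appendix

### A. Cited Results

**Fact 1** (Nagano, Sussmann, Krener; [13, Chs. 5 and 8]). Each orbit of an analytic control-affine system is an immersed submanifold whose tangent spaces are the values of the system's Lie algebra. Flows of the system preserve the orbits and their tangent spaces. For any positive bounds on time and input, the set reachable from a point by piecewise constant inputs has nonempty interior in the orbit of that point.

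**Fact 2** (Mostow [14]; [15, §1]). Let $\mathcal G_1\subset\mathcal G_2$ be real algebraic matrix groups that act completely reducibly. Then both are closed under adjoints for some inner product. An algebraic group that is closed under adjoints has finitely many components. Each of its elements has the form $ke^Y$, with $k$ an orthogonal element of the group and $Y$ a symmetric element of its Lie algebra. Each of its compact subgroups is conjugate, within the group, to a group of orthogonal elements.

**Fact 3** (Rellich; [16, Ch. II]). A unitary matrix that depends analytically on a real parameter has analytic eigenvalues and analytic unit eigenvectors.

### B. Proof of Lemma 1

Take $v=\ddot y$ as the input. This is a feedback transformation, so the linearization remains controllable. Polynomials are dense in $L^2[0,t_1]$, so the linearized endpoint map is bijective on some $n$-dimensional space of polynomial inputs. The implicit function theorem gives (i).

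For (ii), approximate $v$ uniformly by piecewise polynomials. The state and input converge uniformly, so the final state $x$ tends to $0$. Append $b_x$ with $t_1=1$. ∎

### C. Proof of Theorem 1

Let $\Omega(a,b)=a^\top Jb$. Define the real algebraic group
$$\mathcal G=\{M\in\mathrm{Sp}:M\mathfrak hM^{-1}=\mathfrak h\},$$
with identity component $\mathcal G^0$ and Lie algebra $\mathfrak g$. By definition, $[\mathfrak g,\mathfrak h]\subset\mathfrak h$.

*Step 1: every sensitivity lies in $\mathcal G$.* Let $M=M(\gamma)$. The flow of the extended system under the input of $\gamma$ maps $(0,\Phi)$ to $(0,M\Phi)$. By Fact 1, $(0,MY)\in\mathcal L(0,M)$ for all $Y\in\mathfrak h$. The extended system is invariant under right multiplication of $\Phi$, so $MYM^{-1}\in\mathfrak h$. In particular $e^{tA}\in\mathcal G$. Also $A\in\mathfrak h$, because the drift at $(0,I)$ is $(0,A)$.

*Step 2: coordinates.* Let $\mathcal V$ be a $\mathcal G$-invariant subspace, with $\Omega$-orthogonal $\mathcal V^\Omega$. If $a\in\mathcal V\cap\mathcal V^\Omega$, then $Aa\in\mathcal V$, so $0=\Omega(a,Aa)=-a^\top Sa$ and $a=0$. Hence $\mathcal V^\Omega$ is an invariant complement, and $\mathcal G$ acts completely reducibly.

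The closure of $\{e^{tA}\}$ is compact, since it preserves $S$. By Fact 2 there is an inner product for which $\mathcal G$ and $\mathrm{Sp}$ are closed under adjoints and $A$ is skew. Write $\Omega(a,b)=\langle a,\mathcal Jb\rangle$. For $M\in\mathrm{Sp}$ we have $M^*\mathcal JM=M\mathcal JM^*=\mathcal J$, so $M$ commutes with $\mathcal J^2$. As $\mathrm{Sp}$ is irreducible, the negative definite operator $\mathcal J^2$ is scalar, and we rescale so that $\mathcal J^2=-I$.

The skew operator $A$ commutes with $\mathcal J$, so it has a unitary eigenbasis. This gives symplectic coordinates in which the inner product is standard, $\mathcal J=J$, and $A=i\,\mathrm{diag}(\omega_j)$. The $\omega_j$ are positive because $S\succ0$. Write $\mathfrak g=\mathfrak k\oplus\mathfrak p$ for the decomposition into skew and symmetric matrices, and let $\nu=|\mathcal G/\mathcal G^0|$.

*Step 3: a family of small loops.* Fix $t_1>0$ with $t_1\omega_j<\pi$ for all $j$, and let $\mathcal O$ be the orbit of $(0,I)$. By Fact 1, short and small piecewise constant inputs reach an open subset of $\mathcal O$. Pick a point $(x_1,\Phi_1)$ in it, and apply the input of $b_{x_1}$ on $[0,t_1]$ to all nearby points. This reaches a neighborhood in $\mathcal O$ of a point $(0,M_1)$.

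The projection $\mathcal O\to\mathbb R^n$ is a submersion at $(0,M_1)$, because the linearization is controllable. The points of this neighborhood with $x=0$ therefore form a submanifold $\Sigma\subset\mathrm{Sp}$ with tangent space $\mathfrak hM_1$ at $M_1$. If the first leg is short and small enough and $\Sigma$ is shrunk, all elements of $\Sigma$ are sensitivities of Bézier loops in $\mathcal N$ of duration at most $t_1+1$. We may also take $M_1$ as close to $e^{t_1A}$ as we wish.

By Step 1, $\Sigma\subset\mathcal G$. Hence $\mathfrak h\subset\mathfrak g$, and we may assume $\Sigma\subset\mathcal G^0$.

*Step 4: $\mathfrak p\subset\mathfrak h$ and $J\in\mathcal G^0$.* The symmetric elements of $\mathfrak{sp}$ are the maps $\zeta\mapsto Z\bar\zeta$ with $Z$ complex symmetric. They anticommute with $J$. On them, $\mathrm{ad}_A$ multiplies $Z_{jk}$ by $i(\omega_j+\omega_k)$, and $\mathrm{ad}_J$ multiplies it by $2i$. All the sums $\omega_j+\omega_k$ are positive. Therefore, on this space, $\mathrm{ad}_A$ is invertible and
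$$\mathrm{ad}_J=2\,\mathrm{ad}_A\,(-\mathrm{ad}_A^2)^{-1/2}$$
is a real polynomial in $\mathrm{ad}_A$.

Since $A\in\mathfrak k$, the space $\mathfrak p$ is invariant under $\mathrm{ad}_A$. It follows that $\mathfrak p=[A,\mathfrak p]\subset\mathfrak h$ and $[J,\mathfrak p]\subset\mathfrak p$. As $J$ commutes with $\mathfrak k$,
$$[J,\mathfrak h]\subset[J,\mathfrak g]\subset\mathfrak p\subset\mathfrak h .$$
Thus $J\in\mathfrak g$, and $J=e^{\pi J/2}\in\mathcal G^0$.

*Step 5: small loops realize $\mathcal G^0$ up to a harmless factor.* Let $\mathcal K=\mathcal G^0\cap\mathrm U(m)$, and let $\mathcal Z$ consist of the elements of $\mathcal K$ that commute with $\mathfrak p$. It is closed and normal in $\mathcal G^0=\mathcal Ke^{\mathfrak p}$. The identity $\operatorname{tr}(X[Y,Y'])=\operatorname{tr}([X,Y]Y')$ shows that its Lie algebra $\mathfrak z$ is the orthogonal complement of $[\mathfrak p,\mathfrak p]$ in $\mathfrak k$. Both $\mathfrak p$ and $[\mathfrak p,\mathfrak p]$ lie in $\mathfrak h$, so $\mathfrak g=\mathfrak h+\mathfrak z$. Hence the image of $\Sigma$ in $\mathcal G^0/\mathcal Z$ is a neighborhood of the image of $M_1$.

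The quadratic form $\Omega(\zeta,M_1\zeta)$ is invariant under $M_1$. It is definite, being close to
$$\Omega(\zeta,e^{t_1A}\zeta)=-\sum_j\sin(t_1\omega_j)|\zeta_j|^2 .$$
So $M_1$ lies in a compact group, and $M_1^{1-j}$ is arbitrarily close to $M_1$ for suitable $j\ge1$. For such a $j$, the image of $\Sigma M_1^{j-1}$ is a neighborhood of the identity in the connected group $\mathcal G^0/\mathcal Z$. A finite power of this neighborhood covers the compact image of $\mathcal K$. Consequently there is a $\tau_0$ such that:

> For each $k\in\mathcal K$, some Bézier loop in $\mathcal N$ of duration at most $\tau_0$ has its sensitivity in $\mathcal Zk$.

*Step 6: the echo.* For any loop $\gamma$ we have $M(\gamma)^\nu\in\mathcal G^0$, so $M(\gamma)^\nu=ke^Y$ with $k\in\mathcal K$ and $Y\in\mathfrak p$. By Steps 4 and 5 we may choose $\mu$ with $M(\mu)=cJk^{-1}$ for some $c\in\mathcal Z$. Since $c$ commutes with $Y$ and $Je^Y=e^{-Y}J$,
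$$M(\gamma^\nu\mu\gamma^\nu)=ke^Y\,cJk^{-1}\,ke^Y=kcJ\in\mathrm U(m).\qquad∎$$

### D. Proof of Lemma 2

*Choice of $t$.* Fix $R_0\in\mathrm U(m)$. By Fact 3, $e^{tA}R_0$ has analytic eigenvalues $e^{i\varphi_j(t)}$ and unit eigenvectors $v_j(t)$. Differentiation gives
$$\varphi_j'=v_j^*\,\mathrm{diag}(\omega)\,v_j>0 .$$
For each $k\in\mathbb Z^m$, the function $k\cdot\varphi$ is either constant or takes values in $2\pi\mathbb Z$ at only finitely many $t\in[0,1]$. We may thus choose $t$ so that, with $a=\varphi'(t)$ and some $c>0$,
$$\|k\|_1\le s\ \text{ and }\ k\cdot a\ne0\quad\Longrightarrow\quad|e^{ik\cdot\varphi}-1|\ge c . \tag{11}$$
Eigenvalues are continuous, so (11) holds for all $R$ near $R_0$, with the same $t$ and $a$ and with $c/2$ in place of $c$. Since $\mathrm U(m)$ is compact, finitely many triples $(t,a,c)$ serve for all $R$.

*Normal form.* Diagonalize $R_t=e^{tA}R$ unitarily and let $Q(\zeta)=\sum_ja_j|\zeta_j|^2$. Write $X_K$ for the Hamiltonian vector field of $K$. We claim that for $l=2,\dots,s$ there are symplectic coordinates, tangent to the identity, in which
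$$P=R_t\circ\exp X_K+O(\|\zeta\|^l),$$
where $K$ is a polynomial with terms of degree at least three and $\{K,Q\}=0$.

For $l=2$ take $K=0$. Suppose the claim holds for some $l<s$. The map $(R_t\circ\exp X_K)^{-1}\circ P$ is symplectic, so its term of degree $l$ is $X_G$ for a homogeneous polynomial $G$ of degree $l+1$. Conjugation by $\exp X_\chi$, with $\chi$ homogeneous of the same degree, leaves the lower terms unchanged and replaces $G$ by $G+\chi-\chi\circ R_t$.

Composition with $R_t$ multiplies the monomial $\zeta^{b}\bar\zeta^{b'}$ by $e^{ik\cdot\varphi}$, where $k=b-b'$. By (11), we can remove from $G$ every monomial with $k\cdot a\neq0$. The remaining monomials Poisson commute with $Q$, and we add them to $K$. This proves the claim.

All divisors are bounded below by (11). The coordinate change, its domain and the remainder are therefore controlled uniformly in $R$ and $P$. Both $R_t$ and $\exp X_K$ preserve the norm $\sqrt Q$, so $W=\sqrt Q$, taken in the final coordinates, satisfies (7). ∎

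### E. Proof of Theorem 2

Constants depend only on the system, the controller, the constraints, $\alpha$ and $\sigma$. We have $2\nu\tau\le\tau_*\le2\nu\tau+\tau_0+1$, which gives the last assertion of the theorem.

Let $\Psi$ be the flow of $\dot z=J\nabla_zH(\eta_*(t),z)$ over $[0,\tau_*]$, where $\eta_*$ is the $\eta$-component of $\gamma_*$. It is symplectic, fixes $0$, and has $D\Psi(0)=e^{tA}R$. By Grönwall's inequality and the variational equations, there is a constant $c_1$ such that $\Psi$ is defined on the ball of radius $\rho=e^{-c_1\tau}$, with derivatives up to order $s$ bounded by $1/\rho$. Then $P(\zeta)=\rho^{-1}\Psi(\rho\zeta)$ satisfies the hypotheses of Lemma 2.

Consider a period that begins with $x$ in a small fixed neighborhood of the origin. The reference starts with $e=0$, so (3) holds throughout the period. After the curve $b_x$ the state is $O(\bar w)$. Let $\rho\zeta_j$ be the value of $z$ after $j$ further copies of $\gamma_*$. By (3) and Grönwall's inequality there is a constant $c_2$ such that, with $\delta=e^{c_2\tau}\bar w$,
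$$\|\zeta_0\|\le\delta,\qquad\|\zeta_{j+1}-P(\zeta_j)\|\le\delta\quad\text{whenever }\|\zeta_j\|\le r .$$

Let $C$ be the constant of Lemma 2, and take $C_1$ with $2C^2e^{c_2\tau}\le e^{C_1\tau}$ for all $\tau\ge1$. For any such $C_1$, a large $C_2$ in (8) ensures the inequality in (9) and makes $\bar w$ as small as we need. We show by induction that, for $j\le T-1$,
$$W(\zeta_j)\le2C\delta\,(j+1).$$
This holds for $j=0$. If it holds for $j$, then $\|\zeta_j\|\le2C^2\delta T\le\bar w^{(1-\alpha)/2}$. By the choice of $s$, we get $\|\zeta_j\|^s\le\bar w\le\delta$. The bound (7) and the Lipschitz property then give $W(\zeta_{j+1})\le W(\zeta_j)+2C\delta$.

Within a copy of $\gamma_*$, and during the final rest, errors grow by at most a further factor $e^{O(\tau)}$. The period therefore ends with $\|x\|\le e^{O(\tau)}\bar wT$. This state lies in the fixed neighborhood, the next curve $b_x$ is of the same order, and the argument repeats. By (2), the input error is at most a constant multiple of the errors in the state and the reference.

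Enlarging $C_1$, and then $C_2$, gives (9) for all time. The margin of the schedule is bounded below in terms of $\sigma$ and $\mathcal N$, so the planner is safe for large $C_2$. ∎

### F. Proof of Theorem 3

Use the original coordinates, take $w_\eta=0$, and fix a finite time $t\le T$. On $[0,t]$ the signal $\eta$ is the same for all $w_z$. Let $L_0$ be a Lipschitz constant of $J\nabla_zH$ on a ball containing a neighborhood of $\mathcal X$. Divide $[0,t]$ into $N$ steps of length $\Delta$, and let $\Psi_j$ be the undisturbed flow of $z$ over step $j$.

If $z^\circ$ is an undisturbed solution on this step, then $z^\circ(t')+\xi\,(t'-j\Delta)/\Delta$ is a solution under a disturbance of norm at most $\|\xi\|(1/\Delta+L_0)$. Let $\mathcal E$ be the closed ball of radius $\bar w\Delta/(1+L_0\Delta)$. All points of the compact sets
$$\mathcal R_0=\{0\},\qquad\mathcal R_{j+1}=\Psi_j(\mathcal R_j)\oplus\mathcal E$$
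are therefore reachable, and safety keeps the corresponding trajectories in $\mathcal X$.

Each $\Psi_j$ preserves volume. The Brunn–Minkowski inequality gives
$$\mathrm{vol}(\mathcal R_N)^{1/2m}\ge N\,\mathrm{vol}(\mathcal E)^{1/2m}.$$
So $\mathcal R_N$ has at least the volume of a ball of radius $\bar wt/(1+L_0\Delta)$. It lies in a section of $\mathcal X$. Letting $N\to\infty$ proves both claims. ∎

### G. Proof of Corollary 1

For (i), take a large power $\gamma^j$, approximate it by a Bézier loop using Lemma 1, and apply Theorem 2. As $\bar w\to0$ the error (9) vanishes, and the exceptional fraction of time is $O(1/j)$.

For the upper bound in (ii), insert a dwell at $x^\sharp$ into the given loop and apply Lemma 1. This yields Bézier loops of any large duration $\tau$, with a fixed margin, that spend a bounded time outside the concentric ball $\frac12\mathcal B$. Apply Theorem 2 with $\tau=\log(1/\bar w)/C_2$.

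For the lower bound, let $A^\sharp=J\partial_z^2H(x^\sharp)$. Choose $\lambda>0$ so that $A^\sharp-\lambda I$ has an unstable eigenvalue and none on the imaginary axis. Lyapunov equations on its stable and unstable subspaces give a symmetric matrix $\Pi$ and a unit vector $b$ with
$$A^{\sharp\top}\Pi+\Pi A^\sharp\succ2\lambda\Pi,\qquad b^\top\Pi b>0 .$$
If $\mathcal B$ is small, the difference $\xi$ of two undisturbed solutions that share $\eta$ and lie in $2\mathcal B$ satisfies $\frac{d}{dt}\xi^\top\Pi\xi\ge2\lambda\,\xi^\top\Pi\xi$.

Take $w_\eta=0$ and divide each period into windows of length $\lambda^{-1}\log(1/\bar w)+C$. In the first unit of a window, the disturbance can either vanish or displace $z$ by $c\bar wb$, as in the proof of Theorem 3. Let it vanish afterwards. For large $C$, the two resulting trajectories cannot both remain in $2\mathcal B$ for the rest of the window.

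Speeds are bounded under a safe planner, so one of these trajectories spends a fixed positive time outside $\mathcal B$ during the window. Choosing it in every window proves the bound. ∎

### H. Proof of Theorem 4

Every element of $\mathrm U(m)$ is, up to sign, the sensitivity of a Bézier loop in $\mathcal N$ of bounded duration. For $m=1$ a rest suffices. If $\mathfrak h=\mathfrak{sp}$, this is Step 5 of the proof of Theorem 1, with $\mathcal G=\mathrm{Sp}$ and $\mathcal Z=\{\pm I\}$.

Apply Theorem 1 to a large power of $\gamma$ and append one such loop. This gives a strict Bézier loop $\gamma_I$ with $M(\gamma_I)=\pm I$, consisting of copies of $\gamma$ except for a fraction at most $\beta/2$ of its duration.

For any loop $\gamma'$, define $Y(\gamma')=\int\Phi^{-1}(\partial_zd)\,\Phi\,dt$. Then
$$Y(\gamma_1\gamma_2)=Y(\gamma_1)+M(\gamma_1)^{-1}Y(\gamma_2)M(\gamma_1),\qquad\operatorname{tr}Y(\gamma_I)=\int\operatorname{div}_zd\,dt<0 .$$
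Let $R_1\in\mathrm U(m)$ permute the complex coordinates cyclically, and let $R_2$ be diagonal unitary with distinct phases in $(0,\pi)$. Let $\mu_1$ and $\mu_2$ realize them up to sign, and define
$$\gamma_\star=(\gamma_I^N\mu_1)^m\mu_2 .$$
Then $M(\gamma_\star)=\pm R_2$, and
$$Y(\gamma_\star)=N\sum_{l=0}^{m-1}R_1^{-l}\,Y(\gamma_I)\,R_1^{l}+Y_0,$$
with $Y_0$ independent of $N$. Each $2\times2$ diagonal block of the sum has trace $\operatorname{tr}Y(\gamma_I)$. Fix $N$ so large that all diagonal blocks of $Y(\gamma_\star)$ have negative trace and the exceptional fraction of time is at most $\beta$.

The eigenvalues of $\pm R_2$ are distinct and nonreal. By the implicit function theorem, the period map of (10) under the reference of $\gamma_\star$ has a fixed point of size $O(\varepsilon)$. Its derivative there is
$$\pm R_2\big(I+\varepsilon\,(Y(\gamma_\star)+Y')+O(\varepsilon^2)\big).$$
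The term $Y'$ comes from the displacement of the orbit in $J\partial_z^2H$. It belongs to $\mathfrak{sp}$, so its diagonal blocks are traceless.

The blocks of $R_2$ have disjoint spectra. For small $\varepsilon$, the $j$-th pair of multipliers is therefore still nonreal, with product
$$1+\varepsilon\operatorname{tr}Y(\gamma_\star)_{jj}+O(\varepsilon^2)<1 .$$
All multipliers lie inside the unit circle. The error $e$ is exponentially stable and independent of $z$, so the closed-loop orbit is exponentially stable. It is thus locally input-to-state stable, and it has positive margin for small $\varepsilon$.

Finally, the argument of Lemma 1, with $\varepsilon$ and the endpoint as parameters, gives a small Bézier curve from the origin to the start of this orbit. The planner that issues this curve, followed by the periodic reference, is safe with $T=\infty$ for all small $\bar w$. ∎
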